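# The Working Set of a Rotary Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

KV cache eviction assumes that the entries that matter now will keep mattering. Under rotary position embeddings (RoPE), the ranking of entries changes even when neither the query nor the cache does, because the clock advances. We ask how many entries one unchanging query needs over $T$ consecutive reads, and we answer for $N$ Gaussian keys. For every spectrum, head dimension $d$ and temperature, the logarithm of the optimal eviction budget is determined to within $O(\sqrt{\ln N})$ by the information that a noisy rotated query carries about its position. We evaluate this law for the geometric spectrum as the base $b$ and $d/\ln b$ grow, with no arithmetic condition on $b$. For flat band energy, hard attention and horizons up to $b$, there is a **phase transition at $N=b$**. When $\alpha=\log_bN<1$, serving most reads takes $T^{\alpha+o(1)}$ entries, and serving all of them takes a second explicit power of $T$. Nearly every entry has been the top entry after $\exp((1+o(1))\sqrt{\ln N\ln b})$ reads. The winners of the last $T$ reads serve the next $T^{1/\sqrt\alpha+o(1)}$ reads and no more. When $N\ge b$, the budget is $T^{1-o(1)}$.

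## 1 Introduction

Eviction methods keep the cache entries that have received the most attention and discard the rest (Zhang et al., 2023; Li et al., 2024). Liu et al. (2023) call the underlying hypothesis *persistence of importance*. A favorable case for it is a head whose query never changes. This is a reasonable idealization, since pre-rotation queries in many trained heads concentrate around a fixed center (Mao et al., 2026). Without positional encoding, such a head has the same top entry forever.

Under RoPE (Su et al., 2024) it does not. Anonymous (2027) model the cache as a rotary associative memory (RoAM) and show that advancing the clock rotates every basin of attraction rigidly. They certify edits that perturb keys in place, but leave eviction without a certificate. Their clock action raises a counting question: *as the basins rotate past a fixed query, how many entries does that query use?* Following Denning (1968), we call these entries the working set. Its size is the cost that rotation alone imposes on every eviction policy, including one that knows the future.

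Our **contributions** are the following.

- An eviction law with matching upper and lower bounds for every spectrum, energy profile, horizon and temperature. Its constants do not depend on the dimension, and a threshold test on each key separately attains it.
- The exact exponents of the lossy and lossless budgets for the geometric comb, for continuous positive profiles that are flat or increase toward the slow bands.
- The lifetime of an observed set of heavy hitters, and the optimal miss rate when evicted entries can be fetched back.

## 2 The Working Set

### 2.1 Setup and Notation

Let $n=d/2$, identify $\mathbb R^d$ with $\mathbb C^n$, and let $\rho(t)z=(e^{\mathrm i\theta_mt}z_m)_m$ for real frequencies $\theta_m$. Inner products are real. Write $[T]=\{0,\dots,T-1\}$, and let $\Gamma$ be the standard Gaussian measure on $\mathbb R^d$.

**Memory and readout.** We use the Gaussian ensemble of RoAM: $N\ge2$ independent centered keys with band-isotropic covariance $\Sigma=\bigoplus_m\sigma_m^2I_2$. A deterministic query $q$ with $\Sigma q\ne0$ reads this fixed store at consecutive times, which we label $t\in[T]$.

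Since $\Sigma$ commutes with $\rho$, the rotated keys are $\Sigma^{1/2}g_j$ with independent $g_j\sim\Gamma$, whatever the write times. Let $v=\Sigma^{1/2}q/\|\Sigma^{1/2}q\|$. After a change of phase in each band, $v_m=\sqrt{w_m}$ with $\sum_mw_m=1$. The normalized scores and attention weights are

$$X_j(t)=\langle\rho(t)v,g_j\rangle,\qquad a_j(t)=\frac{e^{\beta X_j(t)}}{\sum_le^{\beta X_l(t)}}.$$

Each $X_j$ is a stationary process whose covariance is the signal kernel $S(L)=\sum_mw_m\cos(\theta_mL)$. The *winner* of a read is its top-scoring entry. *Hard reads* have $\beta=\infty$. Throughout,

$$u=\sqrt{2\ln N},\qquad\lambda=\min(\beta,u).$$

**Budgets.** Entry $j$ accumulates attention $\pi_j=T^{-1}\sum_{t\in[T]}a_j(t)$. The *eviction budget* $K_\varepsilon$ is the least number of entries whose $\pi_j$ sum to at least $1-\varepsilon$. Equivalently, it is the size of the smallest retained set for which attention moves by at most $\varepsilon$ in total variation, averaged over reads. The *lossless budget* $W$ is the number of distinct winners.

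**Position information.** For $h\in\mathbb R^n\subset\mathbb C^n$, let $Y=\rho(t)h+g$, with $t$ uniform on $[T]$ and $g\sim\Gamma$ independent. Define $I_T(h)=I(t;Y)$, in nats. The law $P_h$ of $Y$ has log-density

$$\ell_h(x)=\ln\frac1T\sum_{t\in[T]}e^{\langle\rho(t)h,x\rangle-\|h\|^2/2}$$

with respect to $\Gamma$. Expanding the mutual information gives

$$\mathcal D_T(h):=\mathrm{KL}(P_h\|\Gamma)=\mathbb E\,\ell_h(Y)=\tfrac12\|h\|^2-I_T(h).\tag{1}$$

### 2.2 The Attended Key

We write $Z=O_P(a)$ if $\Pr(|Z|>Ca)\to0$ as $C\to\infty$, uniformly in all parameters. A key selected by attention is close in law to a noisy copy of the rotated query.

**Lemma 1 (Attended key).** *Fix $t$ and draw an index $J$ with probabilities $a_j(t)$. On an enlarged probability space there is $g\sim\Gamma$, independent of $(J,(g_j)_{j\ne J})$, such that*

$$\|g_J-\lambda\rho(t)v-g\|=O_P(1).$$

*Moreover, $\ln a_J(t)\le\lambda X_J(t)-\lambda^2/2-\ln N+O_P(1+\lambda)$.*

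The log-density of such a copy is nearly the same at every read time.

**Lemma 2 (Uniformity in the read time).** *For every $t\in[T]$,*

$$|\mathbb E\,\ell_h(\rho(t)h+g)-\mathcal D_T(h)|\le8\|h\|+\ln64.$$

Appendix A proves both lemmas.

## 3 Eviction and Position Information

**Theorem 1 (Eviction law).** *For $\varepsilon,\delta\in(0,1)$ there is $C=C(\varepsilon,\delta)$ with the following property. For every dimension, spectrum and profile, and all $N$, $T$ and $\beta\in[0,\infty]$, with probability at least $1-\delta$,*

$$\Big|\ln K_\varepsilon-\Big(\ln N-\frac{\lambda^2}2+I_T(\lambda v)\Big)\Big|\le C(1+\lambda).\tag{2}$$

*The upper bound is attained by keeping the entries for which $\ell_{\lambda v}(g_j)$ exceeds a deterministic threshold.*

The term $\ln N-\lambda^2/2$ is the cost of a single read, and $I_T(\lambda v)$ is the cost of the clock. For hard reads the first term vanishes, so

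$$\ln K_\varepsilon=I_T\big(\sqrt{2\ln N}\,v\big)+O_P\big(\sqrt{\ln N}\big).$$

A head therefore needs about as many entries as there are positions it can resolve at signal-to-noise ratio $2\ln N$. The threshold test does not consult the other keys, so it can be applied at write time.

The order of the error in (2) cannot be improved. For $T=1$, fixed $\beta$ and $N\to\infty$, the law of large numbers gives $K_\varepsilon/N\to1-\Phi(\beta+\Phi^{-1}(\varepsilon))$. For $\varepsilon\neq1/2$ and large $\beta$, the logarithm of this limit differs from $-\beta^2/2$ by order $\beta$.

**Proposition 1 (Closed-form certificate).** *For every integer $L\ge1$,*

$$I_T(h)\le\ln\lceil T/L\rceil+\frac12\sum_mh_m^2\min(1,\theta_m^2L^2).$$

With Theorem 1, this bounds the budget before any key is seen. The lower bound in Theorem 1 also extends beyond eviction.

**Corollary 1 (Arbitrary compressors).** *Give the entries independent uniform one-bit values, independent of the keys, and use hard reads. Suppose the values are compressed to $Q$ bits, with the keys available to both encoder and decoder. If the expected fraction of reads answered correctly is at least $1/2+\varepsilon$, then $\ln Q\ge I_T(uv)-C_\varepsilon(1+u)$.*

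The proofs are in Appendix B.

## 4 The Geometric Comb

**Regime.** From here on, $\theta_m=b^{-x_m}$ with $x_m=(m-1)/n$, and $B=\ln b$. We consider any sequence of instances with

$$b\to\infty,\qquad n/B\to\infty,\qquad\log_bN\to\alpha\in(0,\infty),\qquad\log_bT\to\tau\in(0,1].$$

The ratio $n/B$ may grow arbitrarily slowly. The profile is $w_m\propto p(x_m)$, where $p$ is a fixed continuous, positive, nondecreasing probability density on $[0,1]$. The *flat* profile is $p\equiv1$. An increasing $p$ favors the slow bands, where Anonymous (2027) find most of the key energy of trained heads. Limits of random quantities are in probability.

The flat kernel is roughly $1-\log_bL$, which suggests treating the scores as log-correlated processes. Subsets of bands alias, however, and we do not assume that this approximation holds uniformly in $L$. The next lemma uses only a bounded number of octaves at a time, so it holds along every sequence of bases.

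**Lemma 3 (Position information of the comb).** *Let $y:[0,1]\to[0,\infty)$ be bounded and piecewise continuous. Suppose that on $[0,\tau)$ it is continuous, positive and nondecreasing. If $h_m=(1+o(1))\sqrt{2B/n}\;y(x_m)$ uniformly in $m$, then*

$$\frac{I_T(h)}B\to\int_0^\tau\min\big(1,y(x)^2\big)\,dx.$$

**Theorem 2 (Eviction exponent).** *If $\lambda^2/(2B)\to\gamma\in(0,\alpha]$, then for every $\varepsilon\in(0,1)$,*

$$\log_bK_\varepsilon\to\alpha-\gamma+\int_0^\tau\min\big(1,\gamma p(x)\big)\,dx.$$

*In particular, for hard reads and the flat profile,*

$$K_\varepsilon=T^{\min(1,\,\log_bN)+o(1)}.\tag{3}$$

The exponent does not depend on $\varepsilon$, so serving one percent of the reads costs the same power of $T$ as serving ninety-nine percent. In (3), entries are reused polynomially often when $\alpha<1$. When $\alpha\ge1$, reuse saves only a factor $T^{o(1)}$ over keeping one entry per read.

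Deployed configurations come close to this transition. At their declared contexts, Yi-6B, Llama-3-8B and Gemma-7B have $\log_bN=0.54$, $0.69$ and $0.98$, using the configurations tabulated by Anonymous (2027).

That paper proves that the comb maximizes resolution among the spectra meeting a scale-free coverage floor. These are the spectra whose frequencies, in decreasing order, satisfy $0<\theta_m\le b^{-x_m}$. Within this class the comb also maximizes the eviction exponent.

**Corollary 2 (Cost of maximal resolution).** *For hard reads and the flat profile, every sequence of spectra meeting the coverage floor has $K_\varepsilon\le T^{\min(1,\alpha)+o(1)}$ with probability tending to one.*

The proofs are in Appendix C.

## 5 Lossless Eviction

Preserving every winner means keeping entries that win only a few reads. Their number is governed by the best score of a single key, $M(g)=\max_{t\in[T]}\langle\rho(t)v,g\rangle$. Put $\psi(z)=1-(1-z)_+^2$ and

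$$\Lambda(s)=s^2+\int_0^\tau\psi\big(s\sqrt{p(x)}\big)\,dx,\qquad\Lambda^*(z)=\sup_{s\ge0}\{2sz-\Lambda(s)\},\qquad z_0=\int_0^\tau\sqrt{p(x)}\,dx.$$

**Lemma 4 (Best score of a key).** *For every $z>0$, $\log_b\Gamma(M\ge z\sqrt{2B})\to-\Lambda^*(z)$. Also, $\mathbb EM=(z_0+o(1))\sqrt{2B}$.*

**Theorem 3 (Number of winners).** *We have*

$$\log_bW\to\omega(\tau):=\min_{s\ge0}\Big\{(\sqrt\alpha-s)^2+\int_0^\tau\psi\big(s\sqrt{p(x)}\big)\,dx\Big\}.$$

*If $z_0>\sqrt\alpha$, then $W/N\to1$. For the flat profile,*

$$\omega(\tau)=\begin{cases}\tau\Big(1-\dfrac{(1-\sqrt\alpha)^2}{1-\tau}\Big),&\alpha<1,\ \tau\le\sqrt\alpha,\\[2mm]\alpha,&\alpha<1,\ \tau\ge\sqrt\alpha,\\[1mm]\tau,&\alpha\ge1.\end{cases}\tag{4}$$

For the flat profile with $\alpha<1$, lossless eviction ends at the horizon

$$T_*=b^{\sqrt\alpha}=\exp\sqrt{\ln N\,\ln b}.$$

At horizons polynomially shorter than $T_*$, a polynomially small fraction of the cache ever wins. At horizons polynomially longer, all but $o(N)$ entries win. Lossy eviction continues to help: for $\sqrt\alpha<\tau<1$, nearly every entry wins some read, yet $N^{\tau+o(1)}$ entries win nearly all reads. Appendix D contains the proofs.

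## 6 Persistence and Paging

A retrospective policy chooses entries by their past attention. Let $\mathcal W$ be the set of winners of the $T$ reads at times $-T,\dots,-1$. Its *hit rate* is the fraction of the next $H$ reads whose winner lies in $\mathcal W$.

**Theorem 4 (Lifetime of heavy hitters).** *Take the flat profile, and let $\log_bH\to\eta\in(0,1]$.*

*(i) If $\alpha<1$, the hit rate tends to one when $\eta<\tau/\sqrt\alpha$ and to zero when $\eta>\tau/\sqrt\alpha$.*

*(ii) If $\alpha\ge1$, the hit rate tends to zero when $\eta>\tau$.*

Below the transition, persistence of importance thus holds for $T^{\sqrt{\ln b/\ln N}+o(1)}$ reads, as long as this is within the base. The observation stays valid for polynomially longer than it took to make. Above the transition, this gain disappears.

Evicted entries may instead be offloaded. Suppose that the winner of each read in $[T]$ must be present in a fast memory of $K$ slots. The *miss rate* is the number of loads divided by $T$.

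**Corollary 3 (Optimal miss rate).** *Let $\log_bK\to\kappa\in(0,\omega(\tau))$, and let $\sigma\in(0,\tau)$ be the unique solution of $\omega(\sigma)=\kappa$. Least-recently-used replacement and the optimal offline policy both have miss rate $b^{\kappa-\sigma+o(1)}$.*

For the flat profile, $\sigma-\kappa$ is zero when $\alpha\ge1$ and at most $\sqrt\alpha-\alpha\le1/4$ otherwise. A fast memory polynomially smaller than the working set therefore has miss rate at least $b^{-1/4-o(1)}$, although the query never changes. Appendix E contains the proofs.

## 7 Related Work

The model, the signal kernel and the clock action come from Anonymous (2027). Mao et al. (2026) observe that rotation makes past attention stale. They and Devoto et al. (2025) score keys against future query positions, and our threshold test belongs to this family. Fan (2026) notes that this staleness is absent without positional encoding.

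The closest theorems concern one step or one pair of keys. Q. Yang et al. (2026) prove one-step stability of logits under a dominant slow band, and Wu et al. (2026) bound how often rotation reverses the order of two keys. Haris and Onak (2025) prove space lower bounds for worst-case inputs. J. Yang et al. (2026) use an information-theoretic objective to design eviction scores. To our knowledge, no earlier work determines the budget that rotation imposes on a whole cache over a long horizon.

Several proof ideas are borrowed. Lemma 1 is a computation in the random energy model (Derrida, 1981), which Lucibello and Mézard (2024) apply to associative memories. Theorem 1 treats attention as a likelihood encoder (Song et al., 2016), and its threshold parallels that of Chatterjee and Diaconis (2018) for importance sampling. Lemma 3 adapts decoding arguments for tree codes (Gallager, 1968). The upper bound in Lemma 4 follows the multiscale method for hierarchical and log-correlated fields (Bovier and Kurkova, 2004; Arguin, 2016). Counting winners through the tail of one key follows the cap method for random polytopes (Bárány and Larman, 1988). Envelopes of independent Gaussian processes also underlie Brown–Resnick fields (Kabluchko et al., 2009). Corollary 3 uses the phase argument of Sleator and Tarjan (1985).

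## 8 Conclusion

In a Gaussian rotary memory, the eviction cost of the clock is the position information carried by the query. For the geometric comb, this identity leads to explicit exponents for lossy eviction, lossless eviction, persistence and paging. With flat energy and hard reads, each changes form when the cache length reaches the base.

**Limitations.** The keys are independent, centered and band-isotropic, and the store and query are fixed. The model omits attention sinks, the positional bias caused by a key mean, and entries written during decoding. Theorem 1 is non-asymptotic and covers every profile. The explicit exponents are asymptotic, require a nondecreasing profile, and cover horizons up to $b^{1+o(1)}$. Lower-order terms may be substantial at deployed sizes, and we report no experiments.

## A The Attended Key

### A.1 Standard estimates

If $f$ is $a$-Lipschitz and $g\sim\Gamma$, then (Boucheron et al., 2013)

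$$\operatorname{Var}f(g)\le a^2,\qquad\Pr(|f(g)-\mathbb Ef(g)|>x)\le2e^{-x^2/(2a^2)}.\tag{5}$$

Data processing, applied to the indicator of an event $A$, gives

$$P_h(A)\,\ln\frac1{\Gamma(A)}\le\mathcal D_T(h)+\ln2.\tag{6}$$

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. We have $\bar\Phi(u)\le\varphi(u)/u$ and $\bar\Phi(u-1)\ge\frac12\varphi(u-\frac12)$. Hence, at any fixed time,

$$\Pr\big(\max_jX_j(t)>u\big)\le1/u,\qquad\Pr\big(\max_jX_j(t)<u-1\big)\le\exp(-e^{u/2}/6).\tag{7}$$

In the regime of Section 4, $u\asymp\sqrt B$, so the second bound survives a union over $b^{O(1)}$ reads.

### A.2 Proof of Lemma 1

Write $X_j=X_j(t)$. We first prove $X_J=\lambda+O_P(1)$ together with the bound on $a_J$. For bounded $N$, both follow from $|X_J|\le\max_j|X_j|$ and $a_J\le1$. We may therefore discard events whose probability tends to zero as $N\to\infty$, uniformly in $\beta$.

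Suppose $\beta\le u$, and let $Z'=\sum_je^{\beta X_j}\mathbf 1[X_j\le\beta]$. Then $\mathbb EZ'=\frac12Ne^{\beta^2/2}$ and $\operatorname{Var}Z'\le Ne^{2\beta^2}\bar\Phi(\beta)$. By Chebyshev's inequality,

$$\Pr\big(Z'<\tfrac14Ne^{\beta^2/2}\big)\le\frac{16e^{\beta^2}\bar\Phi(\beta)}N\le16e^{(\beta^2-u^2)/2}\min(1,1/\beta).$$

This tends to zero uniformly over $\beta\le u$. Outside this event, $a_j\le\frac4Ne^{\beta X_j-\beta^2/2}$ for every $j$, which is the bound on $a_J$. The remaining probability that $|X_J-\beta|>x$ is at most

$$4\,\mathbb E\big[e^{\beta X_1-\beta^2/2}\mathbf 1[|X_1-\beta|>x]\big]=8\bar\Phi(x).$$

Suppose $\beta>u$. Given the scores, $X_J$ is stochastically increasing in $\beta$. The case $\beta=u$ therefore gives $X_J\ge u-O_P(1)$, and (7) gives the matching upper bound. It follows that $\lambda X_J-\lambda^2/2-\ln N=u(X_J-u)=O_P(u)$. The bound on $a_J$ now follows from $\ln a_J\le0$.

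Finally, decompose $g_j=X_j\rho(t)v+g_j^\perp$. Given the scores and $J$, the $g_j^\perp$ are independent standard Gaussians on the orthogonal complement of $\rho(t)v$. Set $g=g_J^\perp+\xi\rho(t)v$ with a fresh standard normal $\xi$. This vector has the stated law and independence, and $\|g_J-\lambda\rho(t)v-g\|=|X_J-\lambda-\xi|=O_P(1)$. ∎

### A.3 Proof of Lemma 2

For an integer interval $A$, put $Z_A(x)=\sum_{s\in A}e^{\langle\rho(s)h,x\rangle}$ and $F(A)=\mathbb E\ln Z_A(h+g)$. The function $F$ increases with $A$. Since $h$ is real, complex conjugation of $g$ shows that $F(-A)=F(A)$. By rotation invariance, the families $(Z_A(\rho(t)h+g))_A$ and $(Z_{A-t}(h+g))_A$ have the same law. In particular,

$$\mathbb E\,\ell_h(\rho(t)h+g)=F([T]-t)-\ln T-\|h\|^2/2,$$

and $\mathcal D_T(h)$ is the average of these numbers over $t\in[T]$.

Let $R=\lceil T/2\rceil$. Each $[T]-t$ contains $[R]$ or $-[R]$, and is contained in $(-T,T)$. It thus suffices to prove

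$$F((-T,T))\le F([R])+8\|h\|+\ln64.\tag{8}$$

Draw $s$ uniformly from $[8R]$, observe $Y=\rho(s)h+g$, and split $[8R]$ into eight blocks of length $R$. A block $A$ has posterior probability $Z_A(Y)/Z_{[8R]}(Y)$. The chance that the true block has posterior probability below $1/32$ is at most $8/32$.

With probability $1/2$ we have $2R\le s<6R$, and then $s+(-T,T)\subset[8R]$. The true block always lies in $s+(-R,R)$. Recentering at $s$, we obtain with probability at least $1/4$

$$Z_{(-T,T)}\le32Z_{(-R,R)}\le64\max\big(Z_{[R]},Z_{-[R]}\big),$$

where all terms are evaluated at $h+g$.

Each $\ln Z_A$ is $\|h\|$-Lipschitz. By (5) and Chebyshev's inequality, the logarithms of $Z_{(-T,T)}$, $Z_{[R]}$ and $Z_{-[R]}$ are all within $4\|h\|$ of their means except with probability $3/16<1/4$. The two events intersect, which proves (8). ∎

## B Eviction and Position Information

### B.1 Proof of Theorem 1

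Write $\ell=\ell_{\lambda v}$ and $\mathcal D=\mathcal D_T(\lambda v)$. Draw $t$ uniformly from $[T]$, and then draw $J$ with probabilities $a_j(t)$. Given the keys, $J$ has law $\pi$. The function $\ell$ is $\lambda$-Lipschitz, so Lemmas 1 and 2 and (5) give $\ell(g_J)=\mathcal D+O_P(1+\lambda)$.

Let $\Delta=C'(1+\lambda)$. Call a pair $(t,j)$ *typical* if

$$|\ell(g_j)-\mathcal D|<\Delta\qquad\text{and}\qquad a_j(t)\le\frac{e^\Delta}N\,e^{\lambda X_j(t)-\lambda^2/2}.$$

Put $\varepsilon'=\min(\varepsilon,(1-\varepsilon)/2)$. By the preceding estimate and Lemma 1, we can choose $C'=C'(\varepsilon,\delta)$ so that $(t,J)$ is atypical with probability at most $\varepsilon'\delta/2$. By Markov's inequality, with probability at least $1-\delta/2$ over the keys, the atypical pairs carry total mass $\sum a_j(t)/T\le\varepsilon'$. We work on this event.

*Upper bound.* The set $\{j:\ell(g_j)>\mathcal D-\Delta\}$ carries all the typical mass, which is at least $1-\varepsilon$. Since $\mathbb Ee^{\ell(g_j)}=1$, its unconditional expected size is at most $Ne^{\Delta-\mathcal D}$. Its size is therefore at most $(2/\delta)Ne^{\Delta-\mathcal D}$, except with probability $\delta/2$.

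*Lower bound.* If entry $j$ belongs to a typical pair, its typical pairs carry total mass at most

$$\frac{e^\Delta}{NT}\sum_{t\in[T]}e^{\lambda X_j(t)-\lambda^2/2}=\frac{e^{\Delta+\ell(g_j)}}N\le\frac{e^{\mathcal D+2\Delta}}N.$$

A set of mass at least $1-\varepsilon$ has typical mass at least $(1-\varepsilon)/2$. Hence $K_\varepsilon\ge\frac{1-\varepsilon}2Ne^{-\mathcal D-2\Delta}$.

Substituting (1) into the two bounds gives (2). ∎

### B.2 Proof of Proposition 1

Split $[T]$ into $\lceil T/L\rceil$ intervals of length at most $L$, and let $A$ be the one containing $t$. Then $I(t;Y)\le\ln\lceil T/L\rceil+I(t;Y\mid A)$.

Mutual information is at most the mean divergence of the conditional laws from any fixed law. Comparing with a unit Gaussian centered at any $c(A)$ gives $I(t;Y\mid A)\le\frac12\mathbb E\|\rho(t)h-c(A)\|^2$. Take $c_m=e^{\mathrm i\theta_m\min A}h_m$ when $|\theta_m|L\le1$, and $c_m=0$ otherwise. Band $m$ then contributes at most $h_m^2\min(1,\theta_m^2L^2)$ to the squared norm. ∎

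### B.3 Proof of Corollary 1

Condition on the keys. Let $1/2+\delta_j$ be the best probability of guessing the value $V_j$ from the message. By Fano's inequality and independence of the values,

$$\sum_j2\delta_j^2\le\sum_jI(V_j;\text{message})\le Q\ln2.$$

The decoder's advantage over $1/2$ is at most $\sum_j\pi_j\delta_j$. Let $K=K_{1-\varepsilon/2}$. The $K-1$ heaviest entries have total mass below $\varepsilon/2$, and every other entry has mass at most $1/K$. By Cauchy–Schwarz, the advantage is at most $\varepsilon/4+\sqrt{Q/K}$.

Theorem 1 gives $K\ge K_*:=e^{I_T(uv)-C(1+u)}$ except with probability $\varepsilon/2$. Averaging over the keys yields $\varepsilon\le\varepsilon/2+\sqrt{Q/K_*}$, so $Q\ge\varepsilon^2K_*/4$. ∎

## C The Geometric Comb

The numbers $\ln\theta_m$ have spacing $B/n\to0$. Summing a geometric series gives, uniformly in $L>0$,

$$\frac Bn\sum_{m:\,\theta_mL\le1}(\theta_mL)^2\le\frac{B/n}{1-e^{-2B/n}}=O(1).\tag{9}$$

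### C.1 Proof of Lemma 3

*Upper bound.* Choose $x_*\in[0,\tau]$ with $y\le1$ on $[0,x_*)$ and $y\ge1$ on $(x_*,\tau)$. Proposition 1 with $L=\lceil b^{x_*}\rceil$, together with (9), gives

$$I_T(h)/B\le\tau-x_*+\int_0^{x_*}y^2+o(1)=\int_0^\tau\min(1,y^2)+o(1).$$

For the lower bound, we reveal some binary digits of $t$ and decode each remaining digit from the octaves next to it.

*Step 1: hidden digits.* Fix $0<\epsilon<\min(\tau,1/3)$, and let $k=\lfloor(\tau-\epsilon)\log_2b\rfloor$. Disjoint intervals of length $2^k$ cover all but a fraction $o(1)$ of $[T]$. Conditioning on the interval and rotating gives $I_T(h)\ge(1-o(1))I_{2^k}(h)$. We may therefore take $t=\sum_{i<k}t_i2^i$ with independent uniform digits.

Put $y_i=y(i/\log_2b)$ and $f_i=(1-3\epsilon)\min(1,y_i^2)$. Let $\mathcal A$ be the set of indices $i<k$ at which the integer part of $f_0+\dots+f_i$ increases. In any interval of indices, the number of members of $\mathcal A$ is within one of $\sum f_i$. In particular,

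$$|\mathcal A|\ln2=(1-3\epsilon)B\int_0^{\tau-\epsilon}\min(1,y^2)+o(B).$$

The chain rule gives

$$I(t;Y)\ge\sum_{i\in\mathcal A}I\big(t_i;Y\,\big|\,(t_l)_{l>i},\,(t_l)_{l\notin\mathcal A}\big).\tag{10}$$

*Step 2: the local kernel.* Fix a large integer $r$, independent of $b$, and take $i\in\mathcal A$ with $i\ge r$. Let $h'$ be the restriction of $h$ to the bands with $2^{-i}<\theta_m\le2^{r-i}$. On these bands $h_m^2=(2y_i^2+o(1))B/n$, because $y$ is uniformly continuous on $[0,\tau-\epsilon]$.

For $|L|\le2^{i+1}$, the function $\cos(\theta L)$ is $2^{r+1}$-Lipschitz in $\ln\theta$ on this range. A Riemann sum therefore gives, uniformly in $i$ and in such $L$,

$$\langle\rho(L)h',h'\rangle=2y_i^2\int_{2^{-i}}^{2^{r-i}}\cos(\theta L)\,\frac{d\theta}\theta+o(1).$$

The $y_i$ are bounded above and away from zero. For $r$ large and then $b$ large, we obtain:

- (a) $\|h'\|^2=2y_i^2r\ln2+o(1)$.
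- (b) If $|L|\le2^{i-r}$, then $\langle\rho(L)h',h'\rangle\ge(1-\epsilon/4)\|h'\|^2$. This holds because $\int_0^1(1-\cos s)\,ds/s\le1/4$.
- (c) If $2^{i-\sqrt r}\le|L|\le2^{i+1}$, then $\langle\rho(L)h',h'\rangle\le(\epsilon/2)\|h'\|^2$. Here the range $\theta|L|\le1$ contributes at most $\sqrt r\ln2$ to the integral, and the rest contributes $O(1)$ by integration by parts.

*Step 3: decoding one digit.* Suppose the digits conditioned on in (10) are known. A *candidate* is an integer in $[2^k]$ that agrees with the known digits in positions $\ge i-r$ and has zeros in all lower positions. The number of candidates is

$$2^{|\mathcal A\cap[i-r,\,i]|}\le8\cdot2^{(1-3\epsilon)y_i^2r}.$$

Accept a candidate $c$ if $\langle\rho(c)h',Y\rangle\ge(1-\epsilon/2)\|h'\|^2$, and output digit $i$ of any accepted candidate. Given $t$, this statistic is normal with mean $\langle\rho(c-t)h',h'\rangle$ and variance $\|h'\|^2$.

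The truncation of $t$ is a candidate within distance $2^{i-r}$ of $t$. By (b), it is rejected with probability at most $e^{-\epsilon^2\|h'\|^2/32}$.

A candidate with the wrong digit $i$ satisfies

$$|(t\bmod2^{i+1})-2^i|\le|c-t|\le2^{i+1}.$$

The left side is below $2^{i-\sqrt r}$ with probability at most $2^{1-\sqrt r}$. Otherwise, (a) and (c) show that each such candidate is accepted with probability at most

$$e^{-(1-\epsilon)^2\|h'\|^2/2}\le2\cdot2^{-(1-2\epsilon)y_i^2r}.$$

A union over candidates gives $16\cdot2^{-\epsilon y_i^2r}$.

The decoding error thus tends to zero as $r\to\infty$, uniformly in $i$. By Fano's inequality, every term of (10) with $i\ge r$ is at least $\ln2-o_r(1)$. Hence $I(t;Y)\ge(|\mathcal A|-r)(\ln2-o_r(1))$. Let $b\to\infty$, then $r\to\infty$, and then $\epsilon\to0$. ∎

### C.2 Proofs of Theorem 2 and Corollary 2

Apply Lemma 3 to $h=\lambda v$, for which $y=\sqrt{\gamma p}$, and substitute into (2). The error there is $O_P(\sqrt B)$. Hard reads have $\gamma=\alpha$, which gives (3).

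The bound of Proposition 1 is nondecreasing in each $\theta_m>0$. The upper bound in C.1 therefore holds for every spectrum with $0<\theta_m\le b^{-x_m}$. Theorem 1 then gives Corollary 2. ∎

## D Lossless Eviction

### D.1 Proof of Lemma 4

Let $\chi(z)=z^2+\psi(z)$. This equals $2z$ for $0\le z\le1$ and $1+z^2$ for $z\ge1$. Then

$$\Lambda(s)=\int_0^\tau\chi(s\sqrt p)+s^2\int_\tau^1p.$$

So $\Lambda$ is convex and continuously differentiable, and $\Lambda'/2$ maps $[0,\infty)$ onto $[z_0,\infty)$. The function $\Lambda^*$ is finite and convex, hence continuous. It vanishes exactly when $z\le z_0$.

*Upper bound.* Fix $s>0$ and an integer $k$, and put $R=\lceil T^{1/k}\rceil$. For $1\le i\le k$, *layer* $i$ consists of the bands with $R^{-i}<\theta_m\le R^{1-i}$. Layer $k+1$ consists of the remaining bands. Let $p_i$ be the average of $p$ on $[(i-1)\tau/k,\,i\tau/k]$. The weight $\sum w_m$ of layer $i\le k$ tends to $\tau p_i/k$, and that of layer $k+1$ tends to $\int_\tau^1p$.

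In the contribution of layer $i$ to the score, round $t$ down to a multiple of $R^{i-1}$. By (9), the total change at each $t$ is a centered Gaussian of variance $O(k/B)$. Its maximum over $[T]$ exceeds $B^{1/4}$ with probability at most $2Te^{-\Omega(B^{3/2})}$, which is smaller than every power of $b$. It thus suffices to bound the rounded score.

Let $M_0=0$, and let $M_i$ be the maximum over $[R^i]$ of the sum of the rounded layers $1,\dots,i$. By stationarity, $M_i$ is a maximum of $R$ variables, each distributed as $M_{i-1}$ plus an independent centered Gaussian whose variance is the weight of layer $i$. We need no independence among these $R$ variables.

Define $\phi_i(c)=(cB)^{-1}\ln\mathbb Ee^{c\sqrt{2B}M_i}$, which is nondecreasing in $c>0$. Bounding the maximum of exponentials by their sum gives

$$\phi_i(c)\le\phi_{i-1}(c)+\frac\tau k\Big(\frac1c+cp_i\Big)+o(1).$$

Apply this at $c_i=\max(s,p_i^{-1/2})$. Since $p$ is nondecreasing, $c_i\le c_{i-1}$, and so $\phi_{i-1}(c_i)\le\phi_{i-1}(c_{i-1})$. Induction gives

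$$s\,\phi_k(s)\le\frac\tau k\sum_{i=1}^ks\Big(\frac1{c_i}+c_ip_i\Big)+o(1)=\frac\tau k\sum_{i=1}^k\chi(s\sqrt{p_i})+o(1).$$

The rounded layer $k+1$ is constant on $[R^k]$ and independent of $M_k$. It adds $s^2\int_\tau^1p+o(1)$ to the base-$b$ logarithm of the exponential moment. Markov's inequality, followed by $k\to\infty$, yields

$$\limsup\,\log_b\Gamma(M\ge z\sqrt{2B})\le\Lambda(s)-2sz.$$

Taking the infimum over $s$ gives the upper bound.

*Lower bound.* Fix $z'>z$, and choose $s\ge0$ with $\Lambda'(s)/2=\max(z',z_0)$. Set $y=\max(1,s\sqrt p)$ on $[0,\tau)$ and $y=s\sqrt p$ on $[\tau,1]$. Since $\chi'(z)=2\max(1,z)$,

$$\int_0^1y\sqrt p=\tfrac12\Lambda'(s)>z,\qquad\int_0^1y^2-\tau=s\Lambda'(s)-\Lambda(s)=\Lambda^*(z').$$

Let $h_m=\sqrt{2B/n}\,y(x_m)$. Lemma 3 gives $I_T(h)=\tau B+o(B)$, so (1) gives $\mathcal D_T(h)=\Lambda^*(z')B+o(B)$. For $Y=\rho(t)h+g$,

$$M(Y)\ge\langle v,h\rangle+\langle\rho(t)v,g\rangle=\Big(\int_0^1y\sqrt p+o(1)\Big)\sqrt{2B}+O_P(1).$$

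Thus $P_h(M\ge z\sqrt{2B})\to1$. By (6), $\Gamma(M\ge z\sqrt{2B})\ge b^{-\Lambda^*(z')-o(1)}$. Now let $z'\downarrow z$.

*The mean.* The function $M$ is 1-Lipschitz. By (5), a subsequence with $\mathbb EM\ge(z_0+2\epsilon)\sqrt{2B}$ would contradict $\Lambda^*(z_0+\epsilon)>0$. A subsequence with $\mathbb EM\le(z_0-\epsilon)\sqrt{2B}$ would contradict $\Lambda^*(z_0)=0$. ∎

### D.2 Proof of Theorem 3

We have $\omega(\tau)=\alpha-\Lambda^*(\sqrt\alpha)$. This is positive, because the function minimized in Theorem 3 is positive, continuous and tends to infinity. By Lemma 4 and continuity of $\Lambda^*$,

$$N\,\Gamma(M\ge u-1)=b^{\omega(\tau)+o(1)},\qquad\mu:=N\,\Gamma(M\ge u)=b^{\omega(\tau)+o(1)}.$$

By (7), with probability tending to one every winning score is at least $u-1$. On this event,

$$W\le\#\{j:M(g_j)\ge u-1\}.\tag{11}$$

Markov's inequality gives the upper bound.

For the lower bound, let $G=\{j:M(g_j)\ge u\}$. Its size is binomial with mean $\mu\to\infty$, so $|G|/\mu\to1$. The time at which entry $j$ attains its best score depends only on $g_j$. Given $g_j$, the other entries all score at most $u$ at that time except with probability $1/u$, by (7). The expected number of members of $G$ that never win is therefore at most $\mu/u=o(\mu)$. Hence $W\ge(1-o(1))\mu$ with probability tending to one.

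If $z_0>\sqrt\alpha$, then Lemma 4 and (5) give $\mu=(1-o(1))N$, so $W/N\to1$.

For $p\equiv1$, the convex function $(\sqrt\alpha-s)^2+\tau\psi(s)$ is minimized at $s=(\sqrt\alpha-\tau)/(1-\tau)$, at $s=0$, and at $s=\sqrt\alpha$ in the three cases of (4). Substitution gives the stated values. ∎

## E Persistence and Paging

### E.1 Proof of Theorem 4

*Part (i).* We may assume $\tau<\eta$. This is automatic when $\eta>\tau/\sqrt\alpha$. In the other case, if $\tau\ge\eta$, shorten the observation window so that its exponent lies in $(\eta\sqrt\alpha,\eta)$. This only shrinks $\mathcal W$.

Draw $t$ uniformly from $[H]$, and let $J$ be its winner. The mean hit rate is $\Pr(J\in\mathcal W)$, so it suffices to show that this tends to one or to zero. By Lemma 1, $g_J$ is within $O_P(1)$ of $Y=u\rho(t)v+g$. We compute the best score of $Y$ over the past times $t'\in\{-T,\dots,-1\}$. Split $v=v^{\rm f}+v^{\rm s}$, where $v^{\rm f}$ contains the bands with $x_m<\eta$.

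*Slow bands.* Uniformly over $|L|\le H+T$, we have $\langle\rho(L)v^{\rm s},v^{\rm s}\rangle=1-\eta+o(1)$. Indeed, for each $\epsilon>0$, the bands with $x_m\ge\eta+\epsilon$ have $\theta_mL\to0$, and the other slow bands have weight at most $\epsilon+o(1)$. Also $\|\rho(t')v^{\rm s}-v^{\rm s}\|\le Tb^{-\eta}$, so

$$\mathbb E\max_{t'}|\langle\rho(t')v^{\rm s},g\rangle|\le1+Tb^{-\eta}\sqrt{2\ln(2T)}=O(1).\tag{12}$$

The slow bands therefore contribute $u(1-\eta)+o_P(\sqrt B)$ to the score of $Y$, uniformly in $t'$.

*Fast bands.* Let $M^{\rm f}(x)=\max_{t'}\langle\rho(t')v^{\rm f},x\rangle$. By Lemma 4 and (12), its mean under $\Gamma$ is $(\tau+o(1))\sqrt{2B}$. By (5), the event

$$A=\big\{|M^{\rm f}-\tau\sqrt{2B}|>\epsilon\sqrt{2B}\big\}$$

has $\Gamma(A)\le b^{-\epsilon^2+o(1)}$.

This event depends only on the fast bands. On those bands, $Y$ has the same law as under $P_h$ with $h=uv^{\rm f}$ and horizon $H$. Since $\alpha<1$, Lemma 3 with $y=\sqrt\alpha\,\mathbf 1_{[0,\eta)}$ gives $I_H(h)=\alpha\eta B+o(B)$. As $\|h\|^2/2=\alpha\eta B+o(B)$ too, (1) gives $\mathcal D_H(h)=o(B)$. By (6), $\Pr(Y\in A)\to0$.

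*Comparison with the other entries.* Adding the two contributions gives

$$\max_{t'}\langle\rho(t')v,Y\rangle=u+\big(\tau-\eta\sqrt\alpha+o_P(1)\big)\sqrt{2B}.$$

The scores of $g_J$ differ from those of $Y$ by $O_P(1)$, uniformly in $t'$.

If $\tau<\eta\sqrt\alpha$, then with probability tending to one entry $J$ scores below $u-1$ throughout the window. By (7), it then wins no read there, again with probability tending to one.

If $\tau>\eta\sqrt\alpha$, then with probability tending to one entry $J$ scores above $u$ at the time that maximizes the score of $Y$. Given $t$, that time depends only on $g$, which is independent of $(J,(g_j)_{j\ne J})$. By (7), every other entry scores at most $u$ there, except with probability $1/u$. Hence $\Pr(J\in\mathcal W)\to1$.

*Part (ii).* By Theorem 2, any fixed positive hit rate over $H$ reads requires $b^{\eta-o(1)}$ entries. But $|\mathcal W|\le T=b^{\tau+o(1)}$. ∎

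### E.2 Proof of Corollary 3

As a function of the horizon exponent, $\omega$ is continuous and nondecreasing, with $\omega(0)=0$ and $\omega\le\alpha$. Wherever $\omega<\alpha$, the minimizing $s$ is positive, so shortening the horizon strictly decreases $\omega$. Thus $\sigma$ exists and is unique, and $\omega(\sigma-\epsilon)<\kappa<\omega(\sigma+\epsilon)$ for small $\epsilon>0$.

*Lower bound.* Split $[T]$ into windows of length $\lceil b^{\sigma+\epsilon}\rceil$. By Theorem 3, stationarity and Markov's inequality, with probability tending to one at least half of the full windows contain $2K$ distinct winners. Every policy makes at least $K$ loads in each such window. Its miss rate is therefore at least $b^{\kappa-\sigma-\epsilon-o(1)}$.

*Upper bound.* Use windows of length at most $\lceil b^{\sigma-\epsilon}\rceil$. With probability tending to one, (11) holds in all windows simultaneously. In each window, the right side of (11) is binomial with mean at most $b^{\omega(\sigma-\epsilon)+o(1)}\le K/e^2$, so it exceeds $K$ with probability at most $e^{-K}$. By a union bound, with probability tending to one every window contains at most $K$ distinct winners.

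Least-recently-used replacement evicts an entry only after $K$ other distinct entries have been requested since its last use. It therefore loads each winner at most once per window, and its miss rate is at most $b^{\kappa-\sigma+\epsilon+o(1)}$. Letting $\epsilon\to0$ completes the proof. ∎
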